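# The inapproximability of minimum differential dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum differential dispersion problem asks for $m$ out of $n$ elements whose total distances to the other selected elements are as equal as possible. Prokopyev, Kong and Martinez-Torres showed that it is NP-hard to distinguish optimum $0$ from optimum at least $1$. We show that for $m=\lfloor n^\mu\rfloor$, with fixed rational $1/2<\mu<1$ and fixed $\varepsilon>0$, it is NP-hard to distinguish $0$ from $m^2/n^{1+\varepsilon}$, even with 0–1 distances. For $\mu\ge 2/3$ the exponent is best possible. The same reduction shows that the largest regular induced subgraph, of unspecified degree, is NP-hard to approximate within $n^{1/2-\varepsilon}$. It also constructs, in deterministic polynomial time and for all large $n$, graphs on $n$ nodes with no regular induced subgraph on $n^{1/2+\varepsilon}$ or more nodes. To our knowledge, only random constructions of such graphs were available before.

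*Keywords:* Equitable dispersion; Hardness of approximation; Regular induced subgraphs; Explicit constructions

## 1. Introduction

Let $N$ be a set of $n$ elements with distances $d_{ij}=d_{ji}$ and $d_{ii}=0$. The *differential dispersion* of a nonempty subset $M\subseteq N$ is

$$\operatorname{diff}(M)=\max_{i\in M}\sum_{j\in M}d_{ij}-\min_{i\in M}\sum_{j\in M}d_{ij}.$$

The *Minimum Differential Dispersion Problem (Min-Diff DP)* is to find

$$\operatorname{opt}=\min\{\operatorname{diff}(M): M\subseteq N,\ |M|=m\}.$$

If $(d_{ij})$ is the adjacency matrix of a graph $G$, then $\operatorname{diff}(M)=\Delta(G[M])-\delta(G[M])$, the difference between the largest and smallest degrees in the subgraph induced by $M$. It vanishes exactly when this subgraph is regular.

Prokopyev, Kong and Martinez-Torres [12] introduced the problem as a model of equity in facility location and group selection. Their Proposition 8 shows that deciding whether $\operatorname{opt}=0$ is NP-hard for 0–1 distances. Their Corollaries 2 and 3 state that it is NP-complete to detect a large induced subgraph that is regular, or that has $\Delta-\delta\le r$. Much of the later work concerns heuristics (see, e.g., [11,15]). Since the optimum can be zero, the meaningful guarantee for an algorithm is an additive one, and the reduction in [12] excludes only errors smaller than $1$.

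When the degree is prescribed, the largest regular induced subgraph is hard to find [4] and hard to approximate [3]. These results do not give a large gap for Min-Diff DP, where a negative instance must exclude all degrees at once. Even the existence of such instances is not obvious. Erdős, Fajtlowicz and Staton asked how large a regular induced subgraph every $n$-node graph must contain. Bollobás (see [5]) gave the upper bound $n^{1/2+o(1)}$, Alon, Krivelevich and Sudakov [2] improved it to $O(n^{1/2}\log^{3/4}n)$, and Dyson and McKay [6] improved it to $O(n^{1/2})$. All three use random graphs. Dyson and McKay remark that they know of no constructive bound of nearly this strength.

We give such a construction and embed a hard problem in it. Our main result, Proposition 10, says that for every fixed $0<\varepsilon<1/3$ it is NP-hard to distinguish graphs with an independent set of size $n^{1-\varepsilon}$ from graphs in which

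$$\operatorname{diff}(M)\ \ge\ \left\lfloor \frac{|M|^2}{n^{1+\varepsilon}}\right\rfloor\quad\text{for every nonempty node set } M. \tag{1}$$

The reduction is deterministic. It has the following consequences for every fixed $\varepsilon>0$.

- Unless P = NP, no polynomial-time algorithm solves Min-Diff DP with 0–1 distances within additive error $m^{1-\varepsilon}$.
- The largest order of an induced subgraph with $\Delta-\delta\le r$ is NP-hard to approximate within $n^{-\varepsilon}\sqrt{n/(r+1)}$.
- For all large $n$, graphs satisfying (1) can be constructed in polynomial time.

An upper bound valid for all instances shows that (1) is optimal up to a factor $n^{\varepsilon+o(1)}$ when $|M|\ge n^{2/3}$. The ratio in the second item is optimal in the same sense when $r\ge n^{1/3}\ln n$.

As in the random models of [2,6], our nodes have graded tendencies to form edges. We make the grading exact. The nodes are divided into $\sqrt n$ blocks, and the neighborhoods within a block are nested. Every selected node that distinguishes two members of a block then increases the difference of their degrees, so no cancellation can occur. The main task is to guarantee many such nodes without using randomness.

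Section 2 collects the tools for this task. Section 3 defines the graph, and Section 4 proves (1). Section 5 derives the hardness results and the upper bound. Section 6 gives the consequences for regular subgraphs, and Section 7 lists open questions.

## 2. Combinatorial tools

### 2.1. Parameters and a coloring

We use the zero-error disperser of Gabizon and Shaltiel.

**Proposition 1** ([7]). *For every $\kappa>0$ there is $\eta>0$ such that, for all large $\ell$, there is a polynomial-time computable map $\Gamma:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}^{\lfloor\eta\ell\rfloor}$ that takes every value on $A\times B$ whenever $|A|,|B|\ge 2^{\kappa\ell}$.*

Fix $0<\varepsilon<1/3$ and put $\tau=\varepsilon/2$. Let $\eta$ correspond to $\kappa=\tau/2$, and fix an integer $k$ with $\tau k\ge3$ and $\eta k\ge4$. Throughout Sections 2–4, $q$ is a prime that is sufficiently large in terms of $\varepsilon$. We write $x\gtrsim y$ if $x\ge cy$ for some $c>0$ depending only on $\varepsilon$. Set

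$$Q=q^k,\qquad n=Q^2,\qquad R=\lceil Q^\tau\rceil .$$

Then $q^3\le Q^\tau$ and $n^\varepsilon=Q^{4\tau}$.

We represent the elements of the field $\mathbb F_q$ by $0,\dots,q-1$ and fix a generator $\gamma$ of $\mathbb F_q^*$. A vector $p=(p_1,\dots,p_j)$ determines the polynomial $p(X)=\sum_i p_iX^{i-1}$ over $\mathbb F_q$.

A *block* is an element of $\mathbb F_q^k$. A *color* is a triple $(j,y,\theta)$, where $1\le j\le k$, $y\in\mathbb F_q^*$, and $\theta\in\{0,\dots,4q-1\}^j$ is an integer vector such that

$$\theta\equiv(w,wz,\dots,wz^{j-1})\pmod q\quad\text{for some } w,z\in\mathbb F_q. \tag{2}$$

There are at most $k4^kq^3$ colors.

**Proposition 2.** *One can compute, in time polynomial in $q$, a color $\chi(b,b')$ for every unordered pair of distinct blocks so that every color occurs between any two disjoint sets of at least $R$ blocks each.*

**Proof.** Order the blocks and encode them by strings of length $\ell=\lceil\log_2Q\rceil$. The range of $\Gamma$ has at least $Q^\eta/2\ge q^4/2$ elements, so we can fix a map from it onto the colors. For $b<b'$, let $\chi(b,b')$ be the image of $\Gamma(b,b')$.

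Given disjoint sets $A,B$ of at least $R$ blocks, scan the blocks in increasing order until $\lceil R/2\rceil$ members of one set have appeared. At least $R/2$ members of the other set come later. Since $R/2\ge2^{\tau\ell/2}$, Proposition 1 applies to these two subsets. □

### 2.2. Two algebraic facts

The first fact is a list-recovery bound for the folded Reed–Solomon codes of Guruswami and Rudra [8]. The argument is that of Guruswami, Umans and Vadhan [9], which we repeat with our parameters. Put $\beta=(64k^2)^{-k}/32$.

**Proposition 3.** *Let $1\le j\le k$. For each $y\in\mathbb F_q^*$, let $U_y\subseteq\mathbb F_q^j$ have at most $\beta q^j$ elements. Then fewer than $q^j$ polynomials $f\in\mathbb F_q[X]$ of degree less than $2k$ satisfy*

$$\big(f(y),f(\gamma y),\dots,f(\gamma^{j-1}y)\big)\in U_y \tag{3}$$

*for at least $q/8$ values of $y$.*

**Proof.** Let $h=\lfloor q/(32k^2)\rfloor$. Consider polynomials $P(X,Z_1,\dots,Z_j)$ of degree less than $\lfloor q/16\rfloor$ in $X$ and less than $h$ in each $Z_i$. They form a space of dimension

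$$\lfloor q/16\rfloor h^j\ge\beta q^{j+1}>\sum_y|U_y|.$$

Hence some nonzero $P$ vanishes at all points $(y,u)$ with $u\in U_y$.

Suppose that $f$ satisfies (3) for at least $q/8$ values of $y$. These values are roots of $P(X,f(X),\dots,f(\gamma^{j-1}X))$, whose degree is less than $q/16+2k^2h\le q/8$. This polynomial is therefore zero.

Let $\xi$ be a root of $X^{q-1}-\gamma$ in an extension field. Its conjugates are $\xi^{q^i}=\gamma^i\xi$, so $\xi$ has degree $q-1$ over $\mathbb F_q$, and $f(\gamma^i\xi)=f(\xi)^{q^i}$. Thus $f(\xi)$ is a root of

$$P^*(Z)=P\big(\xi,Z,Z^q,\dots,Z^{q^{j-1}}\big).$$

Since $h\le q$, different monomials in $Z_1,\dots,Z_j$ become different powers of $Z$, all with exponent less than $q^j$. Their coefficients are polynomials in $X$ of degree less than $q-1$, so the nonzero ones do not vanish at $\xi$. Hence $P^*$ is nonzero and has fewer than $q^j$ roots. Finally, $f(\xi)$ determines $f$, because $2k\le q-1$. □

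The second fact uses the small-bias property of the vectors in (2), which are a form of the powering construction of Alon, Goldreich, Håstad and Peralta [1].

**Proposition 4.** *Let $1\le j\le k$, and let $U,V\subseteq\mathbb F_q^j$ have at least $\lambda q^j$ elements each. For some $w,z\in\mathbb F_q$, at least $(\lambda^2-k/q)q^j$ pairs $(u,v)\in U\times V$ satisfy $u+v=(w,wz,\dots,wz^{j-1})$.*

**Proof.** Write $e(t)=\exp(2\pi\mathrm it/q)$ and $\widehat U(\zeta)=\sum_{u\in U}e(\zeta\cdot u)$. The number of pairs with sum $\theta$ is

$$q^{-j}\sum_{\zeta\in\mathbb F_q^j}\widehat U(\zeta)\widehat V(\zeta)\,e(-\zeta\cdot\theta).$$

Average this over $\theta=(w,wz,\dots,wz^{j-1})$, with $w,z$ independent and uniform. The term $\zeta=0$ contributes at least $\lambda^2q^j$. For $\zeta\ne0$, the average of $e(-\zeta\cdot\theta)$ is the fraction of $z\in\mathbb F_q$ that are roots of $\zeta(X)$, which is at most $k/q$. By Cauchy–Schwarz and Parseval, these terms together have absolute value at most $(k/q)\sqrt{|U||V|}\le (k/q)q^j$. □

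## 3. Graph construction

The input is a graph $H$ with node set $\mathbb F_q$. We write $\alpha(\cdot)$ for the independence number.

### 3.1. Linked blocks

Two blocks $b,b'$ are *linked* if $b_ib'_i$ is an edge of $H$ for some position $i$. This is the usual disjunctive power of $H$. No block is linked to itself.

**Proposition 5.** *Suppose that $\alpha(H)\le q^\tau$. Every set $T$ of more than $2Q^\tau$ blocks contains disjoint subsets $A,B$, each of size at least $|T|/(2kq)$, such that every block of $A$ is linked to every block of $B$.*

**Proof.** Call a symbol $v\in\mathbb F_q$ *popular at position $i$* if at least $|T|/(2kq)$ blocks $b\in T$ have $b_i=v$. At most $|T|/2$ blocks of $T$ have an unpopular symbol in some position. Hence more than $(q^\tau)^k$ blocks use only popular symbols, and some position has more than $q^\tau$ popular symbols. Two of these symbols are adjacent in $H$. Let $A$ and $B$ consist of the blocks of $T$ that have, respectively, these two symbols in that position. □

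### 3.2. Nodes and edges

A *level* is an integer vector $a\in\{0,\dots,q-1\}^k$, and $a|_j$ denotes its first $j$ coordinates. We compare integer vectors in the lexicographic order $\prec$, which is invariant under translation.

For a block $b$, an index $1\le j\le k$ and $y\in\mathbb F_q^*$, define the *shift* $\sigma_{j,y}(b)\in\{0,\dots,q-1\}^j$ as the coefficient vector of the remainder

$$X^jb(X)\ \bmod\ \prod_{i=0}^{j-1}(X-\gamma^iy). \tag{4}$$

The nodes of the graph $G=G(H)$ are the $n$ pairs $(b,a)$ of a block and a level. Nodes $(b,a)$ and $(b',a')$ are adjacent if and only if $b,b'$ are linked and

$$a|_j+\sigma_{j,y}(b)+a'|_j+\sigma_{j,y}(b')\ \succ\ \theta,\qquad\text{where }(j,y,\theta)=\chi(b,b'). \tag{5}$$

The addition in (5) takes place in $\mathbb Z^j$, with no reduction modulo $q$. The rule is symmetric in the two nodes. Since $k$ is fixed, $G$ can be computed in time polynomial in $q$.

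**Proposition 6.**

(a) *We have $\alpha(G)\ge(q\,\alpha(H))^k$.*

(b) *If $a\preceq\tilde a$, then every neighbor of $(b,a)$ is a neighbor of $(b,\tilde a)$.*

**Proof.** If $I$ is independent in $H$, no two blocks of $I^k$ are linked. All nodes in these blocks therefore form an independent set, which gives (a). For (b), observe that $a|_j\preceq\tilde a|_j$ for every $j$, so replacing $a$ by $\tilde a$ preserves (5). □

## 4. Lower bound on the differential dispersion

### 4.1. Ties

We first show that the two sides of (5) are often equal. Fix $j$ and two disjoint sets of blocks $A,B$. Suppose that each $b\in A\cup B$ is assigned a *prefix* $p_b\in\{0,\dots,q-1\}^j$. A pair $(b,b')\in A\times B$ is a *tie* if its color is $(j,y,\theta)$, with this same $j$, and

$$p_b+\sigma_{j,y}(b)+p_{b'}+\sigma_{j,y}(b')=\theta. \tag{6}$$

**Proposition 7.** *Let $s=4R(2q)^j$. If $|A|,|B|\ge s$, then for every assignment of prefixes the number of ties is*

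$$\gtrsim\frac{|A||B|}{R^2q^j}.$$

**Proof.** It suffices to find $\gtrsim q^j$ ties when $|A|=|B|=s$. Indeed, in the general case each tie survives the passage to independent random $s$-element subsets with probability $s^2/(|A||B|)$. So assume that $|A|=|B|=s$.

*Step 1: choice of $y$.* The *$y$-label* of a block $b$ is the integer vector $p_b+\sigma_{j,y}(b)\in\{0,\dots,2q-2\}^j$. Call a $y$-label *heavy for $A$* if at least $R$ blocks of $A$ have it, and *light* otherwise. For each $y$, at most $R(2q)^j=s/4$ blocks of $A$ have a light label.

Let $Y$ be the set of $y\in\mathbb F_q^*$ for which at most $\beta q^j$ labels are heavy for $A$. We claim that $|Y|<q/4$. Suppose not. By Markov's inequality, at least $s/2\ge q^j$ blocks of $A$ have a heavy label for at least $|Y|/2\ge q/8$ values $y\in Y$.

Associate with each block the polynomial

$$f_b(X)=p_b(X)+X^jb(X).$$

These polynomials are distinct and have degree less than $2k$. By (4), the $y$-label of $b$, read as a polynomial over $\mathbb F_q$, agrees with $f_b$ at the points $y,\gamma y,\dots,\gamma^{j-1}y$. For $y\in Y$, let $U_y$ consist of the vectors of values of the heavy labels at these points. For $y\notin Y$, let $U_y$ be empty. Then at least $q^j$ of the polynomials $f_b$ satisfy (3) for at least $q/8$ values of $y$. This contradicts Proposition 3 and proves the claim.

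The same argument applies to $B$. We can therefore fix $y\in\mathbb F_q^*$ for which each of $A$ and $B$ has more than $\beta q^j$ heavy labels.

*Step 2: choice of $\theta$.* Let $U,V\subseteq\mathbb F_q^j$ be the reductions modulo $q$ of the labels that are heavy for $A$ and for $B$, respectively. At most $2^j$ labels have a given reduction, so $|U|,|V|\ge2^{-k}\beta q^j$. By Proposition 4, there are $w,z$ and $\gtrsim q^j$ pairs in $U\times V$ with sum $(w,wz,\dots,wz^{j-1})$.

Lift each such pair to a pair of heavy labels. The integer sum of the two labels lies in $\{0,\dots,4q-1\}^j$ and has a fixed reduction modulo $q$, so it takes at most $4^j$ values. Hence a single vector $\theta$ satisfying (2) is the sum of $\gtrsim q^j$ pairs of heavy labels.

*Step 3: one tie for each pair of labels.* For each of these pairs, at least $R$ blocks of $A$ have the first label and at least $R$ blocks of $B$ have the second. By Proposition 2, some pair of blocks between these two sets has color $(j,y,\theta)$, and this pair is a tie. Different pairs of labels give different ties. □

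### 4.2. From ties to degree differences

**Proposition 8.** *If $\alpha(H)\le q^\tau$, then $G(H)$ satisfies (1).*

**Proof.** Let $M$ be a set of $m$ nodes. We may assume that $m\ge Q^{1+2\tau}$, since otherwise the right-hand side of (1) is zero. Write $M_b=\{a:(b,a)\in M\}$.

The blocks with $|M_b|\le1$ contain at most $Q\le m/2$ nodes of $M$. Hence, for some $1\le j\le k$, the blocks in

$$T=\{b:\ q^{k-j}<|M_b|\le q^{k-j+1}\}$$

contain at least $m/(2k)$ nodes of $M$. Consequently,

$$Q\ \ge\ |T|\ \ge\ \frac{mq^{j-1}}{2kQ}. \tag{7}$$

In particular, $|T|\ge Q^{2\tau}/(2k)>2Q^\tau$. Proposition 5 gives disjoint, completely linked sets $A,B\subseteq T$ with

$$|A|,|B|\ \ge\ \frac{mq^{j-2}}{4k^2Q}\ \ge\ \frac{Q^\tau q^{j+1}}{4k^2}\ \ge\ 4R(2q)^j. \tag{8}$$

The second inequality uses $Q^\tau\ge q^3$, and the third holds because $q$ is large.

For $b\in A$, let $a_b^-$ and $a_b^+$ be the least and greatest levels in $M_b$. Only $q^{k-j}$ levels share a given prefix of length $j$, so $a_b^-|_j\prec a_b^+|_j$. Put $p_b=a_b^-|_j$.

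Call a node $(b',a')\in M$ with $b'\in B$ a *witness for $b$* if $(b,b')$ is a tie when $p_{b'}=a'|_j$. By (5) and (6), a witness is adjacent to $(b,a_b^+)$ but not to $(b,a_b^-)$. By Proposition 6(b), every neighbor of $(b,a_b^-)$ is also a neighbor of $(b,a_b^+)$. Thus, if $W_b$ is the number of witnesses for $b$,

$$\operatorname{diff}(M)\ge W_b\qquad\text{for every } b\in A. \tag{9}$$

For each $b'\in B$, choose $a'\in M_{b'}$ uniformly at random and set $p_{b'}=a'|_j$. Each node is chosen with probability less than $q^{j-k}$, so the expected number of ties is at most $q^{j-k}\sum_{b\in A}W_b$. By (8), Proposition 7 applies to every outcome. Together with (9), this gives

$$\operatorname{diff}(M)\ \ge\ \frac1{|A|}\sum_{b\in A}W_b\ \gtrsim\ \frac{q^{k-j}|B|}{R^2q^j}.$$

From (8) we have $q^{k-j}|B|\gtrsim m/q^2$, and from (7) we have $q^{-j}\gtrsim m/(qn)$. Therefore

$$\operatorname{diff}(M)\ \gtrsim\ \frac{m^2}{q^3R^2n}\ \gtrsim\ \frac{m^2}{Q^{3\tau}n}\ =\ Q^\tau\,\frac{m^2}{n^{1+\varepsilon}}.$$

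For large $q$, the factor $Q^\tau$ absorbs the implied constant. □

## 5. Computational complexity

### 5.1. The hardness gap

We reduce from the gap version of the independent set problem, due to Håstad and derandomized by Zuckerman.

**Proposition 9** ([10,16]). *For every fixed $0<\kappa<1/2$, it is NP-hard to distinguish $t$-node graphs $H$ with $\alpha(H)\ge t^{1-\kappa}$ from those with $\alpha(H)\le t^\kappa$.*

**Proposition 10.** *For every fixed $0<\varepsilon<1/3$, it is NP-hard to distinguish between the following two cases for an $n$-node graph $G$:*

(a) *$G$ has an independent set of size at least $n^{1-\varepsilon}$;*

(b) *every nonempty node set $M$ has $\operatorname{diff}(M)\ge\lfloor|M|^2/n^{1+\varepsilon}\rfloor$.*

**Proof.** Take an instance of Proposition 9 with $\kappa=\tau/2$. We may assume that $t$ is large. Find a prime $q$ with $t\le q\le2t$, and add $q-t$ nodes adjacent to all other nodes. This does not change the independence number. The resulting graph $H$ has $\alpha(H)\ge q^{1-\tau}$ in the first case and $\alpha(H)\le q^\tau$ in the second.

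Output $G(H)$. In the first case, Proposition 6(a) gives $\alpha(G)\ge q^{(2-\tau)k}\ge n^{1-\varepsilon}$. In the second case, Proposition 8 gives (b). □

**Corollary 1.** *Fix $\varepsilon>0$ and a rational $\mu$ with $1/2<\mu<1$. For Min-Diff DP with $m=\lfloor n^\mu\rfloor$, it is NP-hard to distinguish $\operatorname{opt}=0$ from $\operatorname{opt}\ge m^2/n^{1+\varepsilon}$. This holds for distances in $\{0,1\}$, and also for metrics with distances in $\{1,2\}$.*

**Proof.** Apply Proposition 10 with a positive $\varepsilon'<\min\{\varepsilon,\,1-\mu,\,2\mu-1\}$. In case (a), any $m$ nodes of the independent set have differential dispersion $0$. In case (b), we have $\operatorname{opt}\ge\lfloor m^2/n^{1+\varepsilon'}\rfloor\ge m^2/n^{1+\varepsilon}$ for large $n$. Adding $1$ to every distance between distinct elements produces a metric and leaves $\operatorname{diff}$ unchanged. □

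Taking $\mu$ close to $1$ makes this gap exceed any fixed power $m^{1-\varepsilon}$. Hence, unless P = NP, no polynomial-time algorithm guarantees $\operatorname{diff}(M)\le C\cdot\operatorname{opt}+m^{1-\varepsilon}$ on these instances, however large the factor $C$ is. For comparison, every selection has $\operatorname{diff}(M)<m$.

### 5.2. Optimality of the gap

A gap cannot exceed the largest possible value of the optimum. We include the following bound only to show that Proposition 10 has the right exponent, and we claim no priority for it. The proof adapts a continuation argument for saddle points from variational analysis (compare [13,14]).

**Proposition 11.** *If all distances lie in $[0,1]$ and $2\le m\le n$, then*

$$\operatorname{opt}\le\frac{4m^2}{n}+16\sqrt{m\ln n}.$$

**Proof.** Let $D=(d_{ij})$, $\omega=4m^2/n$ and $L=\sqrt{m\ln n}$. Since $\operatorname{opt}\le m$, we may assume that $\omega,L\le m$. For $x\in[0,1]^n$, write $|x|=\sum_ix_i$.

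*Step 1: a fractional solution.* We claim that there are $x\in[0,1]^n$ and $t\in\mathbb R$ such that

$$|x|\ge m,\qquad\text{and}\qquad (Dx)_i\in[t,t+\omega]\ \text{ whenever }x_i>0. \tag{10}$$

Suppose not. Choose a smooth function $\varphi:\mathbb R\to[0,1]$ that vanishes outside $[0,\omega]$ and has integral $3\omega/4$. Let $\Phi(t)=\int_{-\infty}^t\varphi$. For $u,v\in\mathbb R^n$ and $t\in\mathbb R$, define

$$g=v-u+\tfrac12D(u+v),\qquad x_i=\varphi(g_i-t),$$

$$F(t,u,v)=\|u\|^2-\|v\|^2+\sum_i\Phi(g_i-t).$$

The last sum lies in $[0,3m^2]$. Since $D$ is symmetric,

$$\nabla_uF=2u-x+\tfrac12Dx,\qquad\nabla_vF=-2v+x+\tfrac12Dx,\qquad\partial_tF=-|x|.$$

Wherever $\nabla F=(\nabla_uF,\nabla_vF)$ vanishes, we get $u+v=x$ and $g=Dx$, so the second condition in (10) holds. At such a point $|x|<m$ by our assumption. Moreover, $x=0$ there unless $t\in[-\omega,m]$, because $0\le (Dx)_i\le|x|$. Choose a positive continuous function $\rho$ with $\rho\ge m$ on $[-\omega,m]$ and $\int_{\mathbb R}\rho\le2m^2+1$. Then $|x|<\rho(t)$ wherever $\nabla F=0$.

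Choose $t_0$ so that all $|g_i|\le t_0-\omega$ whenever $\|u\|^2+\|v\|^2\le3m^2$. Considering points inside and outside this ball separately, we obtain

$$F(-t_0,u,0)\ge3m^2,\qquad F(t_0,0,v)\le0\qquad\text{for all }u,v. \tag{11}$$

On the closed set where $|t|\le t_0$ and $|x|\ge\rho(t)$, the norm $\|\nabla F\|$ is positive, and it tends to infinity with $\|(u,v)\|$, uniformly in $t$. It is therefore bounded away from zero on this set. As $|x|\le n$, there is $K>0$ such that

$$|x|\le\rho(t)+K\|\nabla F\|^2\qquad\text{whenever }|t|\le t_0. \tag{12}$$

Consider the differential equation $(u,v)'=K\nabla F$ on $[-t_0,t_0]$, starting from $(u_0,0)$. Its right-hand side is globally Lipschitz in $(u,v)$, and $u'-2Ku$ is bounded. Hence $u(t_0)=e^{4Kt_0}(u_0+\psi(u_0))$ for a bounded continuous map $\psi$. By Brouwer's theorem, $-\psi$ has a fixed point $u_0$, and the corresponding solution has $u(t_0)=0$.

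Along this solution, (12) gives $dF/dt=-|x|+K\|\nabla F\|^2\ge-\rho(t)$. Integrating and using (11), we get $3m^2\le2m^2+1$. This contradiction proves the claim.

*Step 2: rounding.* Scale the vector in (10) so that $|x|=m$. The values $(Dx)_i$ on its support still lie in an interval of length $\omega$. Put each element $i$ into a set $M_0$ independently with probability $x_i$.

By Bernstein's inequality, each of the $n+1$ quantities $|M_0|$ and $\sum_{j\in M_0}d_{ij}$ differs from its mean by more than $4L$ with probability at most $2n^{-3}$. Fix an outcome in which none does. The support of $x$ has at least $m$ elements, so adding or deleting at most $4L$ of them turns $M_0$ into a set $M$ of size $m$ within the support. Each sum $\sum_{j\in M}d_{ij}$ is then within $8L$ of $(Dx)_i$. Thus $\operatorname{diff}(M)\le\omega+16L$. □

For $\mu\ge2/3$, this bound is $m^2/n^{1-o(1)}$. In that range, the exponent $1+\varepsilon$ in Corollary 1 cannot be replaced by any constant smaller than $1$, because there would be no large negative instances.

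## 6. Graph-theoretic interpretation

For an integer $r\ge0$, let $\nu_r(G)$ be the largest order of an induced subgraph of $G$ with $\Delta-\delta\le r$. In particular, $\nu_0(G)$ is the largest order of a regular induced subgraph. The next statement strengthens Corollaries 2 and 3 of [12].

**Corollary 2.** *Fix $\varepsilon>0$, and let $r=r(n)\ge0$ be an integer computable in time polynomial in $n$.*

(a) *Unless P = NP, no polynomial-time algorithm approximates $\nu_r$ within a factor $n^{-\varepsilon}\sqrt{n/(r+1)}$. For regular induced subgraphs, this factor is $n^{1/2-\varepsilon}$.*

(b) *If $n^{1/3}\ln n\le r\le n$, the value $\nu_r$ can be approximated within a factor $O(\sqrt{n/r})$.*

**Proof.** For (a), we may assume that $\varepsilon<1/2$. Apply Proposition 10 with $\varepsilon/2$. In its first case, $\nu_r\ge n^{1-\varepsilon/2}$. In its second case, $\nu_r^2<(r+1)n^{1+\varepsilon/2}$. The ratio of the two bounds on $\nu_r$ is $n^{-3\varepsilon/4}\sqrt{n/(r+1)}$, which exceeds the stated factor.

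For (b), take $m=\lfloor\sqrt{rn/8}\rfloor$. For large $n$, both terms in Proposition 11 are at most $r/2$. Hence $m\le\nu_r\le n$, and it suffices to output $m$. □

For $r=0$ we do not prove that the exponent $1/2$ is optimal. However, a gap of $n^{1/2+c}$ with $c>0$ would require graphs with $\nu_0\le n^{1/2-c}$. This would improve the exponent in the upper bounds [2,5,6] for the problem of Erdős, Fajtlowicz and Staton.

Running the reduction on a complete graph gives a constructive version of Bollobás's bound, the kind of result noted as missing in [6].

**Corollary 3.** *For every fixed $\varepsilon>0$, there is a deterministic algorithm that, given a sufficiently large $n$, outputs in time polynomial in $n$ an $n$-node graph satisfying (1). Every regular induced subgraph of this graph has fewer than $n^{(1+\varepsilon)/2}$ nodes.*

**Proof.** We may assume that $\varepsilon<1/2$. Use the construction with $\varepsilon/2$ in place of $\varepsilon$, with $q$ the least prime such that $q^{2k}\ge n$, and with $H$ the complete graph. By Bertrand's postulate, $n'=q^{2k}=O(n)$, so $(n')^{1+\varepsilon/2}\le n^{1+\varepsilon}$ for large $n$. Since $\alpha(H)=1$, Proposition 8 applies. Any $n$ nodes of $G(H)$ induce the required graph. □

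## 7. Conclusion

The hardness gap of $0$ versus $1$ in [12] widens to $0$ versus $m^2/n^{1+\varepsilon}$ for $m=\lfloor n^\mu\rfloor$ with $1/2<\mu<1$. For $\mu\ge2/3$, no further polynomial improvement is possible. These results are asymptotic, and the constants in the construction are far too large for computational experiments.

Two questions remain open here. The first is whether the gap is also optimal for $1/2<\mu<2/3$, where the rounding term dominates Proposition 11. The second is algorithmic. Proposition 11 relies on a fixed-point theorem, so Corollary 2(b) estimates the value without producing a subgraph. We do not know whether a selection meeting that bound can be found in polynomial time.
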